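# Counting Answers to Conjunctive Queries: Hybrid Tractability in Polynomial Time, without the Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Greco, Mengel and Scarcello introduced hybrid decompositions for counting the answers to a conjunctive query. These combine a width bound $k$ on the query with a degree bound $b$ on the data. Their algorithm is polynomial once a decomposition is supplied, but their search for one takes time exponential in the query.

We show that the decomposition only has to exist. Answers can be counted in deterministic polynomial time on every class of bounded hybrid generalized hypertree width, with arbitrary arities and self-joins. For fixed $k$, the time remains polynomial up to logarithmic degree, provided that each atom has logarithmically many quantified variables.

The result extends to decompositions over arbitrary legal views, if the query has no self-joins or the variables to be treated as free are specified. In particular, all $\#$-covered queries can be counted in polynomial time. When views have logarithmically many quantified variables, the degree bound can be weakened to a polynomial bound on the number of sets of bag tuples that witness a common answer. All these results are promise results.

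## 1. Introduction

### 1.1. Counting Answers

An answer to a conjunctive query is an assignment of its free variables that extends to a solution. One answer may have many extensions, and for this reason counting answers is $\#\mathrm P$-hard even for acyclic queries [PS13]. Properties of the data can remove the difficulty.

**Example 1.1.** A device passes through hidden states $Y_0,\dots,Y_n$ and emits readings $X_1,\dots,X_n$. The possible sequences of readings are the answers to
$$\exists Y_0,\dots,Y_n\ \bigwedge_{i=1}^n \mathit{step}_i(Y_{i-1},X_i,Y_i).$$
All readings are adjacent to one connected set of quantified variables, so the purely structural criteria of [DM15, CGMS23] fail. Now suppose that each reading occurs in at most $b$ tuples of each relation. An answer may still have exponentially many explanations. However, a scan from left to right only needs to remember which of $b$ tuples remain possible. ◁

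The *hybrid decompositions* of Chen, Greco, Mengel and Scarcello [CGMS23] generalize this example. One chooses a set $S$ of variables, including the free ones, and temporarily treats all of $S$ as free. One then decomposes a core of the resulting query, together with the frontiers of its remaining quantified variables. Each bag must be covered by $k$ atoms, and its free variables must leave at most $b$ possibilities for its variables in $S$.

For fixed $k$ and $b$, a given decomposition allows counting in polynomial time [CGMS23, Theorem 6.6]. Deciding whether one exists is NP-hard already for $k=3$ and no quantifiers [GMS09]. The search in [CGMS23] runs through all sets $S$, so the conclusion for classes of instances is fixed-parameter tractability (Corollary 6.8 there). The same gap occurs for $\#$-covered queries over arbitrary views (Theorem 3.7 and Corollary 3.8 there). We close both gaps.

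### 1.2. Contributions

We write $\|I\|$ for the total input size. All algorithms are deterministic. They receive the numerical bounds in the statements and are promised that a suitable decomposition exists. Formal definitions are in Section 2.

#### Hybrid hypertree decompositions

**Theorem 1.2.** *Suppose that $Q$ has a width-$k$ $\#_b$-generalized hypertree decomposition with respect to a database $D$, and that each atom has at most $r$ quantified variables. Given only $Q,D,k,b$, the number of answers can be computed in time*
$$\|I\|^{O(k)}\cdot 2^{O(b)}\cdot \min\{2^{kr},(kr+1)^b\}^{O(1)}.$$
*Hence counting takes polynomial time on every class of bounded hybrid generalized hypertree width. It also does so when $k$ is fixed and $b,r=O(\log\|I\|)$.*

With the decomposition in hand, the bound of [CGMS23, Theorem 6.2] has the form $\|I\|^{O(k)}4^b$. So for logarithmic $r$, our bound is within a polynomial of theirs for all $k$ and $b$.

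#### Arbitrary views

In the tree projection framework, bags are covered by arbitrary *views*, whose relations are part of the input.

**Theorem 1.3.** *Let $\mathcal V$ be a view set for $Q$, with at most $q$ quantified variables per view, and let $D$ be legal. Suppose that $Q$ has a hybrid decomposition with respect to $\mathcal V$ of degree at most $b$ on $D$. Suppose also that either $Q$ has no self-joins or the set $S$ of this decomposition is given. Then the answers can be counted in time polynomial in $\|I\|$, $2^b$ and $\min\{2^q,(q+1)^b\}$.*

A $\#$-covered query is the case $S=\mathrm{free}(Q)$ and $b=1$. Such queries can therefore be counted in polynomial time, self-joins included, with neither the core nor the tree projection known.

#### Beyond degree bounds

A degree bound uses only the free variables in the bag itself. Free variables elsewhere may also restrict the bag. Call a nonempty set of bag tuples, restricted to $S$, a *witness set* if all of them extend to solutions with the same answer.

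**Theorem 1.4.** *In the setting of Theorem 1.3, replace the degree bound by the assumption that each bag has at most $\nu$ witness sets. Then the answers can be counted in time polynomial in $\|I\|$, $\nu$ and $2^q$. With the same replacement in Theorem 1.2, the time is polynomial in $\|I\|^k$, $\nu$ and $2^{kr}$.*

For instance, suppose in Example 1.1 that $Y_0$ has $b$ values and that $(Y_{i-1},X_i)$ is a key of $\mathit{step}_i$. The degree can be as large as the number of states, while $\nu\le\|I\|^b$.

#### The method

A view contains an unknown bag together with unrelated variables. Recursive branching on views therefore accumulates conditions that cannot safely be forgotten. Our algorithm avoids this in three steps.

First, it counts only the answers with the lexicographically least prefix, and shortens that prefix by one variable per stage. Second, each stage conditions on the variables of at most three views. These have polynomially many joint values, so they can affect only logarithmically many factors of any product. The counts of the other relevant factors are known from the preceding stage. Third, the algorithm writes down local identities among the unknown counts and applies Gaussian elimination. The decomposition is used only in the analysis, to show that the identities determine the result.

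### 1.3. Related Work

Tree projections are due to Goodman and Shmueli [GS84]. Their existence alone lets local consistency decide a query [CD05, GS17] and supports enumeration [GS13]. For optimization, Gottlob, Greco and Scarcello [GGS18] give a fixed-parameter algorithm that does not compute the tree projection. The exact counting algorithms of [PS13, DM15, CGMS23] all work on a decomposition. The classifications in [CGMS23, DRW19] concern bounded arity and unrestricted data. For recent progress on unbounded arity, see [Lan26].

We use several known ideas. Inclusion–exclusion over sets of bag tuples appears in projected model counting on a given decomposition [FHMW18]. Factoring an explicit relation into irreducible factors is treated in [OKA08]. Lexicographically least solutions are used to work with supersets of unknown bags in the container method for optimization [ACP+21]. Our linear closure is the polynomial calculus procedure of [CEI96], with a chosen set of monomials in place of a degree bound.

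### 1.4. Organization

Section 2 fixes notation. Section 3 states a general theorem about relations and develops the objects used to prove it. Section 4 gives the counting algorithm. Section 5 derives Theorems 1.2–1.4, and Section 6 concludes.

## 2. Preliminaries

**Relations.** A relation $P$ on a set $A$ of variables is a set of assignments of $A$. Its projection on $A\cap C$ is $\pi_CP$. For a partial assignment $u$, the selection $P[u]$ consists of the tuples that agree with $u$ wherever both are defined. We read $\pi_CP[u]$ as $\pi_C(P[u])$.

A set $C\subseteq A$ *splits* a nonempty $P$ if $P=\pi_CP\times\pi_{A\setminus C}P$. Equivalently, $P$ is closed under replacing the $C$-part of one tuple by that of another. Hence splitting sets are closed under complement and intersection. If $C$ splits $P$, then a subset of $C$ splits $P$ exactly when it splits $\pi_CP$. Moreover, $C$ splits every nonempty $P[u]$, and $\pi_CP[u]=(\pi_CP)[u]$.

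**Queries.** The relation $Q^D$ on $\mathrm{vars}(Q)$ consists of the assignments satisfying all atoms of $Q$ in $D$. The answers form $\pi_{\mathrm{free}(Q)}Q^D$.

For $S\subseteq \mathrm{vars}(Q)$, an *$S$-core* is a minimal subquery to which $Q$ has a homomorphism fixing $S$ pointwise. This is the colored core of [CGMS23] with the colors removed. We use the standard facts that $Q$ retracts onto each $S$-core, and that $S$-cores are isomorphic by maps fixing $S$. A query without self-joins is its own $S$-core.

Two variables are adjacent if they share an atom. The *frontier* of a connected component of the variables outside $S$ is its set of neighbors in $S$.

**Views.** A view set $\mathcal V$ is a set of additional atoms. For each atom of $Q$, it includes a *query view* with the same variables. A database is *legal* if the relation of each query view is contained in that of its atom, and the relation of each view $w$ contains $\pi_{\mathrm{vars}(w)}Q^D$. The views $\mathcal V_Q^k$ are the joins of at most $k$ atoms. They give a legal database, computable in time $\|I\|^{O(k)}$.

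**Decompositions.** A *tree decomposition* $(T,\chi)$ on a set of variables assigns a bag $\chi(t)$ to each node of a tree, so that the nodes containing any given variable form a nonempty subtree. It *covers* a set if some bag contains that set.

**Definition 2.1.** A *hybrid decomposition* of $Q$ with respect to $\mathcal V$ consists of a set $S\supseteq\mathrm{free}(Q)$, an $S$-core $Q'$, and a tree decomposition $(T,\chi)$ on $\mathrm{vars}(Q')$. It must cover all atoms of $Q'$ and all frontiers of $Q'$ with respect to $S$, and each bag must lie within the variables of a view.

Its *degree* on $D$ is the largest number of tuples of any $\pi_{\chi(t)\cap S}Q^D$ that agree on the free variables. A *witness set* at $t$ is a nonempty subset of $\pi_{\chi(t)\cap S}Q^D[a]$ for some answer $a$.

A width-$k$ $\#_b$-generalized hypertree decomposition [CGMS23, Definition 6.4] is a hybrid decomposition with respect to $\mathcal V_Q^k$ of degree at most $b$. That definition measures the degree in local joins, which contain the projections of $Q^D$, so our requirement is weaker.

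## 3. Structural Analysis

### 3.1. Relations with a Hidden Scheme

Throughout Sections 3 and 4, $R$ is a nonempty relation on $X$ over a finite ordered domain $\Delta$. The variables in $F=\{x_1,\dots,x_\ell\}\subseteq X$ are free and the others are quantified. We access $R$ through an *extension oracle*, which decides whether $R[u]\ne\emptyset$.

We are also given a family $\mathcal W$ of subsets of $X$. Each $W\in\mathcal W$ has at most $q$ quantified variables and satisfies $|\pi_WR|\le N$.

**Definition 3.1.** A *$(\nu,g)$-scheme* is a tree decomposition $(T,\chi)$ on $X$ with a nonempty subtree $T_0$ such that:

- **(S1)** Each $\chi(t)$ lies in some $W_t\in\mathcal W$, and $R$ is the join of the relations $\pi_{\chi(t)}R$.
- **(S2)** Every free variable occurs in a bag of $T_0$.
- **(S3)** For each $t\in T_0$, there are at most $\nu$ nonempty sets contained in $\pi_{\chi(t)}R[a]$ for some $a\in\pi_FR$.
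- **(S4)** For each $t\in T_0$, assignment $\beta$ of $\chi(t)\cap F$, and $Y\subseteq\chi(t)\setminus F$, there is a *key* $Y_0\subseteq Y$ of size at most $g$: distinct tuples of $\pi_YR[\beta]$ differ on $Y_0$.

**Theorem 3.2.** *Given $X,F,\Delta,\mathcal W,N,\nu,g$ and the oracle, and promised that a $(\nu,g)$-scheme exists, one can compute $|\pi_FR|$ in time polynomial in*
$$|X|,\quad |\Delta|,\quad |\mathcal W|,\quad N,\quad \nu,\quad \min\{2^q,(q+1)^{2g}\}.$$

Until Section 5, "polynomial" refers to these quantities. We fix a scheme for the analysis and put $Z_t=W_t\cap F$.

Suppose that $T$ is rooted. Let $\Sigma_t$ be the intersection of $\chi(t)$ with its parent's bag, with $\Sigma_t=\emptyset$ at the root. Let $A_t$ consist of the variables outside $\Sigma_t$ that occur in the subtree of $t$. By (S1), two tuples of $R$ that agree on $\Sigma_t$ can exchange their $A_t$-parts. Hence, if $u$ assigns all of $\Sigma_t$ and $R[u]\neq\emptyset$, then
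$$A_t\text{ splits }R[u],\quad\text{and }\pi_{A_t}R[u]\text{ depends only on }u|_{\Sigma_t\cup A_t}.\tag{1}$$

### 3.2. Bundles

A *piece* is a relation $\pi_AR[u]$, where $R[u]$ is nonempty and split by $A$. It is stored as the pair $(u,A)$. A *bundle* $\mathcal B$ on $A$ is a nonempty set of pieces on $A$. Its answers are
$$\mathrm{ans}(\mathcal B)=\bigcap_{P\in\mathcal B}\pi_FP,$$
and it is *feasible* if it has an answer.

Selections and projections act on each member. If $v$ assigns only free variables and extends to an answer, then $\mathrm{ans}(\mathcal B[v])=\mathrm{ans}(\mathcal B)[v]$.

A set $C$ splits $\mathcal B$ if it splits every member. In that case
$$\mathrm{ans}(\mathcal B)=\mathrm{ans}(\pi_C\mathcal B)\times\mathrm{ans}(\pi_{A\setminus C}\mathcal B).\tag{2}$$
The minimal nonempty splitting sets partition $A$. We call them *blocks*, and we call the projections of $\mathcal B$ on them its *parts*.

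**Lemma 3.3.** *Equality of pieces can be tested, and the blocks of a bundle with polynomially many members can be computed, in polynomial time.*

*Proof.* For a piece $P$ and $W\in\mathcal W$, we can list $\pi_WP$ by backtracking with the oracle. By (S1), $R$ is the join of its projections on $\mathcal W$. This property passes to selections, and then to their projections on splitting sets. So $P$ is the join of the relations $\pi_WP$, which gives the equality test. It also shows that $C$ splits $P$ exactly when $C\cap W$ splits $\pi_WP$ for every $W$.

The blocks of a bundle are therefore the connected components of the hypergraph formed by the blocks of the explicit relations $\pi_WP$, over all members $P$. To find the blocks of an explicit relation, add its variables one at a time. A new block avoiding the added variable is an old block. So we keep the old blocks that still split, which is a cardinality test, and merge the others with the added variable. ∎

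### 3.3. Frames and Cells

Let $u$ assign some free variables, and let $E$ be a nonempty set of assignments of a set $Y$ of quantified variables. If all the following selections are nonempty, we write
$$[\![u,E]\!]=\{R[u\cup e]:e\in E\}.$$

A *frame* is a pair $(Z,Y)$. Here $Z=(W\cup W')\cap F$ for some $W,W'\in\mathcal W$, possibly equal, and $Y$ is a set of at most $2g$ quantified variables within one member of $\mathcal W$. There are polynomially many frames.

A *cell* of the frame is a bundle $[\![p,E]\!]$ with $p$ on $Z$ and $E$ on $Y$. We call $p$ its *pattern* and $|E|\le N$ its size.

A frame and its cells are *regular* if, for some $t\in T_0$, one can take $W=W_t$ and $Y\subseteq\chi(t)$. The algorithm does not know which frames are regular. By (S3), a regular frame has at most $N^2\nu$ feasible cells.

We often use the following consequence of (S4). If $t\in T_0$, $p$ is on $(W_t\cup W')\cap F$, and $E$ is on *any* $Y\subseteq\chi(t)\setminus F$, then $[\![p,E]\!]$ is a regular cell. Indeed, replacing $Y$ by a key for $p|_{\chi(t)}$ changes no member.

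**Lemma 3.4.** *In polynomial time one can select a set of* retained *frames, including all regular ones, and give each a list of cells that includes all its feasible cells.*

*There is also a polynomial-time* search *that takes a listed cell $\mathcal C$ and an assignment $s$ of some free variables. It returns the lexicographically least tuple of $\mathrm{ans}(\mathcal C)[s]$, correctly reports that there is none, or gives up. It never gives up on a regular cell.*

*Proof.* Suppose that all regular frames are retained and that each list contains all feasible cells of size at most $j$. Say that $\mathcal C'$ *supports* $\mathcal C$ if every member of $\mathcal C$ intersects some member of $\mathcal C'$. The oracle decides this.

We test a listed cell $\mathcal C=[\![p,E]\!]$ of size at most $j$ against $s$ as follows. Reject if $p$ conflicts with $s$, and otherwise add $p$ to $s$. In a copy of the lists, delete each cell having a member $P$ with $P[s]=\emptyset$. Then repeatedly delete any cell that has no support left in some retained frame. Accept if $\mathcal C$ survives.

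*Rejection is always correct.* Consider a cell of size at most $j$ with an answer $a$ that agrees with $s$. Choose in each member a tuple extending $a$. In any retained frame, the projections of these tuples define a supporting cell of size at most $j$ that also has answer $a$. So no such cell is ever deleted.

*Acceptance is correct for regular cells.* Let $\mathcal C$ be regular at $t_0$, and root $T$ there. For each $t\in T_0$ we find a surviving cell $\mathcal C_t$ in a frame $(Z_t,Y_t)$, where $Y_t$ is a key of $\chi(t)\setminus F$ for the pattern of $\mathcal C_t$. Every member of $\mathcal C_t$ is then constant on $\chi(t)$.

At the root, choose the key according to $p$ and take a support of $\mathcal C$. For a child $t'\in T_0$ of $t$, first take a support $\mathcal C'$ of $\mathcal C_t$ in $(Z_t\cup Z_{t'},Y_t)$. Choose $Y_{t'}$ according to the pattern of $\mathcal C'$, and take a support $\mathcal C_{t'}$ of $\mathcal C'$ in $(Z_{t'},Y_{t'})$. A member of $\mathcal C'$ that intersects a member of $\mathcal C_t$ is contained in it. Hence $\mathcal C_{t'}$ supports $\mathcal C_t$.

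The patterns, restricted to their bags, agree along the edges of $T_0$. By (S2) they define an assignment $a$ of $F$, and $a$ agrees with $s$. Start from any member $P$ of $\mathcal C$ and choose intersecting members down $T_0$. Their bag tuples agree along edges. They extend over the rest of $T$, because all bag relations are projections of $R$. By (S1), the result is a tuple of $R$ that extends $a$. It lies in $P$, since $a$ agrees with $p$ and the quantified variables fixed in the definition of $P$ belong to $\chi(t_0)$. Thus $a\in\mathrm{ans}(\mathcal C)[s]$.

*Building the lists.* Start with all frames and proceed in rounds $j=1,\dots,N$. Round 1 adds all cells of size 1. Each later round adds all one-tuple enlargements of the listed cells of size $j-1$. In each round, test the new cells with empty $s$ and remove those rejected. Then discard every frame with more than $N^2\nu$ cells left. Only feasible cells remain in a regular frame, so it is never discarded.

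*The search.* If the test rejects $s$, report that there is no tuple. Otherwise give the unassigned free variables, in order, the least values that the test accepts, and give up if no value is accepted. An accepted total assignment is an answer, by the first deletion step. It is the least one because all rejections are correct. On regular cells the test is exact, so the search succeeds. ∎

## 4. Tractability of Counting

### 4.1. Releasing One Variable at a Time

The *$i$-prefix* of a tuple is its restriction to $\{x_1,\dots,x_i\}$. For a nonempty relation $K$ on free variables, let $c_i(K)$ be the number of its tuples whose $i$-prefix is lexicographically least. Thus $c_\ell(K)=1$ and $c_0(K)=|K|$.

The least prefix is found greedily, so in a product it consists of the least prefixes of the factors. Hence $c_i(K\times K')=c_i(K)c_i(K')$. If $x_i$ is not a variable of $K$, then $c_{i-1}(K)=c_i(K)$. Otherwise
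$$c_{i-1}(K)=\sum_d c_i(K[x_i\mapsto d]),\tag{3}$$
where $d$ ranges over the values of $x_i$ that occur with the least $(i-1)$-prefix of $K$.

Run the search with empty $s$ on all listed cells. Let $\Pi$ be the set of parts of those cells for which it returns a tuple. By (2), we know the least answer of every $\mathcal P\in\Pi$.

An *$i$-table* records $c_i(\mathrm{ans}(\mathcal P))$ for some of the parts $\mathcal P\in\Pi$, including all parts of feasible regular cells. Other entries may be missing, but no entry is wrong.

**Lemma 4.1.** *Suppose that we are given an $i$-table with $i\geq1$, a listed cell $\mathcal C^*$, and the least tuple $a^*$ of $K^*=\mathrm{ans}(\mathcal C^*)[x_i\mapsto d]$. In polynomial time we can either compute $c_i(K^*)$ or give up. We never give up if $\mathcal C^*$ is regular.*

*Proof of Theorem 3.2 from Lemma 4.1.* The all-ones table is an $\ell$-table. To pass from $i$ to $i-1$, keep the entries of the parts that avoid $x_i$.

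Next consider each listed cell $\mathcal C$ whose parts all have entries. The search identifies the values $d$ in (3), and Lemma 4.1 gives the summands. Divide $c_{i-1}(\mathrm{ans}(\mathcal C))$ by the entries of the parts of $\mathcal C$ that avoid $x_i$, which are positive. This gives the new entry for the remaining part. If any call gives up, skip the cell. No feasible regular cell is skipped.

Finally, choose $W$ such that all parts of all cells $\{R[p]\}$ with $p\in\pi_{W\cap F}R$ have entries in the $0$-table. Any $W_t$ with $t\in T_0$ qualifies. The answers of these cells partition $\pi_FR$, so (2) gives the count. ∎

### 4.2. The Equations

We now prove Lemma 4.1. Write $\mathcal C^*=[\![p^*,E^*]\!]$ and put
$$U=\mathrm{dom}(p^*)\cup\{x_i\},\qquad s=a^*|_{U\cup\{x_1,\dots,x_i\}},\qquad \mathrm{val}(\mathcal B)=|\mathrm{ans}(\mathcal B)[s]|.$$
Then $|\pi_UR|\le N^3$, and the number we want is $\mathrm{val}(\mathcal C^*)$.

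Call $\mathcal B$ *live* if $\mathrm{val}(\mathcal B)>0$. Run the search with $s$ on all listed cells, and ignore the frames in which it ever gives up. We then know the live cells of all remaining frames, and these frames include the regular ones.

A part is *passive* if some member is constant on its variables in $U$. Otherwise it is *active*. The main observation is that
$$\text{every cell has at most }3\log_2N\text{ active parts.}\tag{4}$$
Indeed, any member of the cell is the product of its projections on the blocks. Each active block contributes a factor of at least 2 to the size of its projection on $U$.

Introduce one indeterminate $y_{\mathcal P}$ for each distinct active part $\mathcal P$. Let $\mathcal M$ be the set of monomials that are products of distinct active parts of a single listed cell, including the empty product. By (4), $\mathcal M$ has polynomial size.

A live passive part is *known* if it has a table entry and its least answer has the same $i$-prefix as $s$. All its answers agree with $s$ on $U$, so its entry equals its value. For a live bundle whose passive parts are all known, define
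$$\langle\mathcal B\rangle=\prod_{\mathcal P\text{ passive}}\mathrm{val}(\mathcal P)\prod_{\mathcal P\text{ active}}y_{\mathcal P},$$
where $\mathcal P$ ranges over the parts of $\mathcal B$. For a live bundle $\mathcal B$ and $Z\subseteq F$, define
$$L_Z(\mathcal B)=\sum_{v\in\pi_Z\mathrm{ans}(\mathcal B)[s]}\langle\mathcal B[v]\rangle,$$
provided that all summands are defined. Both expressions evaluate to $\mathrm{val}(\mathcal B)$ at the *true point* $y_{\mathcal P}=\mathrm{val}(\mathcal P)$. If $C$ splits a bundle $\mathcal B$ on $A$, then (2) gives the polynomial identity
$$L_Z(\mathcal B)=L_Z(\pi_C\mathcal B)\,L_Z(\pi_{A\setminus C}\mathcal B).\tag{5}$$

For each live cell $\mathcal C=[\![p,E]\!]$ of a remaining frame $(Z,Y)$, we write down the following equations whenever all their terms are defined.

**(E1) Refining free variables.** For each remaining frame $(Z',Y)$ with $Z'\supseteq Z$, and each union $A$ of active blocks of $\mathcal C$:
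$$\langle\pi_A\mathcal C\rangle=L_{Z'}(\pi_A\mathcal C).$$

**(E2) Refining quantified variables.** For each remaining frame $(Z,Y')$ with $Y'\supseteq Y$, and each $A$ formed by all blocks of $\mathcal C$ that meet $Y'\setminus Y$ together with some active blocks:
$$\langle\pi_A\mathcal C\rangle=\sum_{E'}(-1)^{|E'|-|E|}\,\langle\pi_A[\![p,E']\!]\rangle.$$
The sum is over the sets $E'$ on $Y'$ such that $\pi_YE'=E$ and $[\![p,E']\!]$ is live.

There are polynomially many equations, by (4). Each term comes from the projection of a listed cell on a splitting set, so its monomial belongs to $\mathcal M$.

**Lemma 4.2.** *All these equations hold at the true point.*

*Proof.* This is immediate for (E1). For (E2), fix an assignment $a$ of $A\cap F$ that agrees with $s$. For $e\in E$, let $J_e$ be the set of extensions $e'$ of $e$ to $Y'$ with $a\in\pi_{A\cap F}R[p\cup e']$. Then $a$ is an answer of $\pi_A\mathcal C$ exactly when every $J_e$ is nonempty. The indicator of this event is
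$$\prod_{e\in E}\ \sum_{\emptyset\ne J\subseteq J_e}(-1)^{|J|-1}.$$
Expanding the product and summing over $a$ gives (E2), except that the sum is over those $E'$ for which $\pi_A[\![p,E']\!]$ is live. Since $Y'\setminus Y\subseteq A$ and $\pi_YE'=E$, we have $\pi_{X\setminus A}[\![p,E']\!]=\pi_{X\setminus A}\mathcal C$, which is live. So the two ranges of summation coincide. ∎

To control the size of coefficients, we work modulo each of the first $\lceil\ell\log_2|\Delta|\rceil+1$ primes. Over each prime field, let $\Lambda$ be the least subspace of $\mathrm{span}(\mathcal M)$ with two properties:

- It contains the difference of the two sides of every equation.
- If $f\in\Lambda$, $\mu\in\mathcal M$ and $\mu f\in\mathrm{span}(\mathcal M)$, then $\mu f\in\Lambda$.

For fixed $\mu$, the condition $\mu f\in\mathrm{span}(\mathcal M)$ defines a coordinate subspace. So at most $|\mathcal M|$ rounds of Gaussian elimination compute $\Lambda$. We write $f\equiv f'$ if $f-f'\in\Lambda$.

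The algorithm looks for a constant congruent to $\langle\mathcal C^*\rangle$. It gives up if this term is undefined or there is no such constant. By Lemma 4.2, all of $\Lambda$ vanishes at the true point. Any constant found is therefore the residue of $\mathrm{val}(\mathcal C^*)$, and Chinese remaindering recovers the integer.

### 4.3. The Equations Determine the Count

Assume now that $\mathcal C^*$ is regular at $t_0\in T_0$, and root $T$ at $t_0$. We must show that the algorithm succeeds.

Call a bundle $\mathcal B$ *tight* if it is live and the least $i$-prefix in $\mathrm{ans}(\mathcal B)[s|_U]$ agrees with $s$. Three properties follow directly.

- **(T1)** The projection of a tight bundle on a splitting set is tight.
- **(T2)** A live bundle is tight if its answers are among those of a tight bundle on the same variables.
- **(T3)** A tight passive part of a feasible regular cell is known. It has a table entry, and selection by $s|_U$ does not change its answers.

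For $t\in T_0$, call $\mathcal B$ *$t$-local* if it is tight and equals $\pi_A[\![u,E]\!]$, where $[\![u,E]\!]$ is live and split by $A$, the set $E$ is on a subset of $\chi(t)\setminus F$, and
$$\chi(t)\cap F\subseteq\mathrm{dom}(u)\subseteq Z_t.$$
By (T1), the projections of a $t$-local bundle on splitting sets are $t$-local.

**Lemma 4.3.** *Let $\mathcal B=\pi_A[\![u,E]\!]$ be $t$-local, and let $Z=(W_t\cup W')\cap F$ with $W'\in\mathcal W$.*

1. *For every $v\in\pi_Z\mathrm{ans}(\mathcal B)[s]$, we have $\mathcal B[v]=\pi_A[\![p,E]\!]$ for a live regular cell with pattern $p\supseteq u$ on $Z$. Also, $L_Z(\mathcal B)$ is defined, and the monomials of its summands lie in $\mathcal M$.*
2. *$L_Z(\mathcal B)\equiv L_{Z_t}(\mathcal B)$.*
3. *If $C$ splits $\mathcal B$, and both $L_{Z_t}(\pi_C\mathcal B)$ and $L_{Z_t}(\pi_{A\setminus C}\mathcal B)$ are congruent to constants, then so is $L_{Z_t}(\mathcal B)$.*

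*Proof.* *Part 1.* By (2), $v$ extends to a tuple of $\mathrm{ans}([\![u,E]\!])[s]$. Let $p$ be the restriction of this tuple to $Z$. The bundle $\mathcal B[v]$ is tight by (T2), so its passive parts are known by (T1) and (T3).

*Part 2.* Group the summands of $L_Z(\mathcal B)$ by their values on $Z_t$. By part 1, it suffices to prove $L_Z(\pi_A\mathcal C)\equiv\langle\pi_A\mathcal C\rangle$ when $\mathcal C=[\![p,E]\!]$ is live, $p$ is on $Z_t$, and $\pi_A\mathcal C$ is tight.

Let $A^0$ and $A^1$ be the unions of the passive and the active blocks in $A$. A selection of $\pi_{A^0}\mathcal C$ has only passive parts. Hence $L_Z(\pi_{A^0}\mathcal C)$ is a constant, and evaluation at the true point shows that it equals $\langle\pi_{A^0}\mathcal C\rangle$.

Equation (E1) for $A^1$ is present, since both its frames are regular and its terms are defined by part 1. Multiply it by that constant and use (5).

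*Part 3.* Call the two polynomials $f_1,f_2$ and the constants $\gamma_1,\gamma_2$. By (5),
$$L_{Z_t}(\mathcal B)-\gamma_1\gamma_2=(f_1-\gamma_1)f_2+\gamma_1(f_2-\gamma_2).$$
Let $\mu$ be the monomial of a summand of $f_2$. Its product with the monomial of a summand of $f_1$ is the monomial of a summand of $L_{Z_t}(\mathcal B)$, and so lies in $\mathcal M$. Thus $\mu(f_1-\gamma_1)\in\Lambda$, and the right-hand side belongs to $\Lambda$. ∎

**Lemma 4.4.** *Let $t\in T_0$, let $\beta$ be on $\chi(t)\cap F$, and let $E$ be on a set $Y$ with $\Sigma_t\setminus F\subseteq Y\subseteq\chi(t)\setminus F$. Suppose that $[\![\beta,E]\!]$ is live and that $\mathcal B=\pi_{A_t}[\![\beta,E]\!]$ is tight. Then $L_{Z_t}(\mathcal B)$ is congruent to a constant.*

*Proof.* By (1), $\mathcal B$ is $t$-local. We use induction from the leaves of $T_0$.

*Case 1: $Y=\chi(t)\setminus F$.* Partition $A_t$ into the sets $A_{t'}$, for the children $t'\in T_0$ of $t$, and a remainder $A'$. By (1), all these sets split $\mathcal B$. By Lemma 4.3(3), we may treat them separately.

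By (S2), a free variable that occurs below a child outside $T_0$ also belongs to $\chi(t)$. So $\beta$ fixes every free variable of $A'$. All parts involved in $L_{Z_t}(\pi_{A'}\mathcal B)$ are therefore passive, and this polynomial is a constant.

Now let $\mathcal B'=\pi_{A_{t'}}\mathcal B$ and $Z=Z_t\cup Z_{t'}$. Lemma 4.3(2) gives
$$L_{Z_t}(\mathcal B')\equiv L_Z(\mathcal B')=\sum_{v\in\pi_{\chi(t')}\mathrm{ans}(\mathcal B')[s]}L_Z(\mathcal B'[v]).$$
For each $v$, put $\beta'=\beta|_{\Sigma_{t'}}\cup v$ and $E'=\pi_{\Sigma_{t'}}E$. By (1),
$$\mathcal B'[v]=\pi_{A_{t'}}[\![\beta',E']\!].$$
This bundle is tight by (T1) and (T2). The bundle $[\![\beta',E']\!]$ is live, because it has all the answers of the live bundle $[\![\beta\cup v,E]\!]$.

So Lemma 4.3(2) also applies at $t'$, and gives $L_Z(\mathcal B'[v])\equiv L_{Z_{t'}}(\mathcal B'[v])$. By induction, the latter is congruent to a constant.

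*Case 2: general $Y$.* Put $Y'=\chi(t)\setminus F$. Let $\mathcal E$ consist of the sets $E'$ on $Y'$ with $\pi_YE'=E$ and $[\![\beta,E']\!]$ live. For $E'\in\mathcal E$, the bundle $\mathcal B_{E'}=\pi_{A_t}[\![\beta,E']\!]$ is tight by (T2), so Case 1 applies to it. It remains to prove
$$L_{Z_t}(\mathcal B)\equiv\sum_{E'\in\mathcal E}(-1)^{|E'|-|E|}L_{Z_t}(\mathcal B_{E'}).\tag{6}$$

Choose keys $Y_0$ of $Y$ and $Y_1$ of $Y'\setminus Y$ for $\beta$. The frames $(Z_t,Y_0)$ and $(Z_t,Y_0\cup Y_1)$ are regular, and $Y_1\subseteq A_t$. Within $R[\beta]$, we may identify assignments of $Y$ and $Y'$ with their restrictions to $Y_0$ and $Y_0\cup Y_1$.

Fix $v\in\pi_{Z_t}\mathrm{ans}(\mathcal B)[s]$, and write $\mathcal B[v]=\pi_{A_t}[\![p,E]\!]$ as in Lemma 4.3(1). Refining $E$ to $E'$ changes nothing outside $A_t$. Hence $[\![p,E']\!]$ is live exactly when $E'\in\mathcal E$ and $v\in\pi_{Z_t}\mathrm{ans}(\mathcal B_{E'})[s]$.

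Apply (E2) to $[\![p,E]\!]$ and these two frames, using the blocks that meet $Y_1$ and all active blocks in $A_t$. Its terms are defined, since they come from projections of $\mathcal B[v]$ and of the bundles $\mathcal B_{E'}[v]$ on splitting sets. The other parts of $\mathcal B[v]$ are passive and unchanged by the refinement. Multiplying by their values gives
$$\langle\mathcal B[v]\rangle\equiv\sum_{E':\ [\![p,E']\!]\text{ live}}(-1)^{|E'|-|E|}\langle\mathcal B_{E'}[v]\rangle.$$
Summing over $v$ proves (6). ∎

*End of the proof of Lemma 4.1.* Let $\beta=p^*|_{\chi(t_0)}$ and $\mathcal B=[\![\beta,E^*]\!]$. Then $\mathrm{ans}(\mathcal B)[s|_U]=K^*$, so $\mathcal B$ is tight by the choice of $a^*$. Since $s$ extends $p^*$, Lemma 4.3 gives
$$\langle\mathcal C^*\rangle=L_{\mathrm{dom}(p^*)}(\mathcal B)\equiv L_{Z_{t_0}}(\mathcal B).$$
As $A_{t_0}=X$, Lemma 4.4 shows that this is congruent to a constant, modulo every prime used. ∎

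## 5. Hybrid Tractability

To apply Theorem 3.2 we need an oracle and a scheme. The oracle comes from the usual local consistency argument [GS17].

**Lemma 5.1.** *Let $D$ be legal. Suppose that $Q$ retracts onto a subquery $Q'$ with $X\subseteq\mathrm{vars}(Q')$, and that some tree decomposition covering the atoms of $Q'$ has all its bags within views. Then extension queries for $\pi_XQ^D$ can be answered in polynomial time, without knowing $Q'$ or the decomposition.*

*Proof.* Given $u$, select by $u$ in every view. Enforce pairwise consistency by semijoins, and accept if no view becomes empty. By legality, a solution extending $u$ keeps a tuple in every view.

Conversely, suppose that the test accepts. The projections of the views on the bags are pairwise consistent, so they glue along the tree to an assignment of $\mathrm{vars}(Q')$ that extends $u$. Consistency with the query views shows that it satisfies $Q'$. Composing it with the retraction gives a solution of $Q$ that extends $u$. ∎

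**Lemma 5.2.** *For a hybrid decomposition $(S,Q',T,\chi)$, there is a tree decomposition covering the atoms of $Q'$ whose bags are subsets of the original bags, and which has a subtree $T_0$ with the bags $\chi(t)\cap S$.*

*Proof.* Let $T_0$ be a copy of $T$ with these bags. For each component $C$ outside $S$, with frontier $H$, take another copy of $T$ with bags $\chi(t)\cap(C\cup H)$. Choose $t$ with $H\subseteq\chi(t)$, and join its copies in the two trees. Every atom lies within $S$ or within one set $C\cup H$. The new edges keep the occurrences of the frontier variables connected. ∎

We will use two simple facts. First, a join of relations whose scopes are covered by a tree decomposition is also the join of its projections on the bags.

Second, degree at most $b$ gives (S3) and (S4) with
$$\nu\le N2^b,\qquad g\le b-1.\tag{7}$$
The tuples of a witness set share their free part, which bounds $\nu$. For $g$, build a key by adding variables that each distinguish two tuples not yet distinguished. Without a degree bound, $g=q$ always works.

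Below, $\Delta$ is the active domain. We first use the oracle to test for emptiness, and return 0 if there is no answer.

*Proof of Theorem 1.3.* Let $N$ be the largest size of a view relation.

Suppose that $S$ is given. Take $X=S$, $R=\pi_SQ^D$ and $\mathcal W=\{\mathrm{vars}(w)\cap S:w\in\mathcal V\}$. The relation $R=\pi_SQ'^D$ is the join of the atoms of $Q'$ within $S$ and of one relation for each component, defined on its frontier. So the bags $\chi(t)\cap S$ form a scheme with $T_0=T$.

Suppose instead that $Q$ has no self-joins, so that $Q'=Q$. Take $X=\mathrm{vars}(Q)$, $R=Q^D$ and $\mathcal W=\{\mathrm{vars}(w):w\in\mathcal V\}$. Lemma 5.2 provides the scheme, and the algorithm does not need $S$.

In both cases Lemma 5.1 supplies the oracle, and legality gives $|\pi_WR|\le N$. Apply Theorem 3.2 with (7). ∎

*Proof of Theorem 1.2.* Let $(S,Q',T,\chi)$ be the promised decomposition, and let $F=\mathrm{free}(Q)$. An $F$-core $Q_0$ of $Q'$ is also an $F$-core of $Q$, so there is a retraction $h:Q\to Q_0$. Restricting solutions and composing them with $h$ shows that
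$$Q_0^D=\pi_{\mathrm{vars}(Q_0)}Q^D.$$

Restrict the bags from Lemma 5.2 to $\mathrm{vars}(Q_0)$. If $k$ atoms cover an original bag, their images under $h$ cover the restricted bag. The bags of $T_0$ keep all their free variables, and their relations are projections of the previous ones. So neither the degree nor the number of witness sets increases.

Thus $Q_0^D$ has a scheme satisfying (7) for the views $\mathcal V_{Q_0}^k$, with $N,|\mathcal W|\le\|I\|^{O(k)}$. By isomorphism, the same holds for every $F$-core of $Q$. These cores have generalized hypertree width at most $k$, so one of them can be computed in time $\|Q\|^{O(k)}$. The procedure is that of [CGMS23, Lemma 4.3]: delete atoms one at a time, using local consistency to test whether $Q$ maps to the remainder with $F$ fixed.

Apply Lemma 5.1 and Theorem 3.2 to the computed core, which has the same answers as $Q$. Its views have at most $kr$ quantified variables. ∎

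*Proof of Theorem 1.4.* Repeat the two proofs above, using the given $\nu$ and $g=q$ in place of (7). ∎

**Remark 5.3 (On the dependence on the degree).** The models of a DNF formula with $b$ terms are the answers to $\exists Y\bigwedge_i r_i(X_i,Y)$, where $r_i$ lists the values of $X_i$ that each term allows. This instance has width 1 and degree at most $b$. Replacing $2^{O(b)}$ by $2^{o(b)}$ in Theorem 1.2 would therefore count the models of a $b$-clause CNF formula in time $2^{o(b)}$ times a polynomial.

**Remark 5.4 (On sampling and direct access).** Fixing free variables preserves schemes. Within the same bounds, one can thus count the answers that extend any partial assignment. This yields uniform sampling, and retrieval of the $j$-th answer in any lexicographic order.

## 6. Conclusion

The classes of bounded hybrid generalized hypertree width and the $\#$-covered queries of [CGMS23] can be counted in polynomial time with no decomposition supplied. The polynomial has high degree, and we have not tried to reduce it.

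Two restrictions remain. For arbitrary views and queries with self-joins, our algorithm needs the set $S$. When views have many quantified variables, our bound depends on $(q+1)^b$, and we do not know whether $2^{O(b)}$ suffices. Finally, these results are sufficient conditions for tractability. They do not determine the tractability frontier for unbounded arity.

## References

[ACP+21] T. Abrishami, M. Chudnovsky, M. Pilipczuk, P. Rzążewski, S. Thomassé. Induced subgraphs of bounded treewidth and the container method. *SODA*, 2021.

[CD05] H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. *CP*, 2005.

[CEI96] M. Clegg, J. Edmonds, R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. *STOC*, 1996.

[CGMS23] H. Chen, G. Greco, S. Mengel, F. Scarcello. Counting solutions to conjunctive queries: structural and hybrid tractability. arXiv:2311.14579, 2023.

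[DM15] A. Durand, S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory of Computing Systems* 57, 2015.

[DRW19] H. Dell, M. Roth, P. Wellnitz. Counting answers to existential questions. *ICALP*, 2019.

[FHMW18] J. K. Fichte, M. Hecher, M. Morak, S. Woltran. Exploiting treewidth for projected model counting and its limits. *SAT*, 2018.

[GGS18] G. Gottlob, G. Greco, F. Scarcello. Tree projections and constraint optimization problems: fixed-parameter tractability and parallel algorithms. *Journal of Computer and System Sciences* 94, 2018.

[GMS09] G. Gottlob, Z. Miklós, T. Schwentick. Generalized hypertree decompositions: NP-hardness and tractable variants. *Journal of the ACM* 56, 2009.

[GS84] N. Goodman, O. Shmueli. The tree projection theorem and relational query processing. *Journal of Computer and System Sciences* 28, 1984.

[GS13] G. Greco, F. Scarcello. Structural tractability of enumerating CSP solutions. *Constraints* 18, 2013.

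[GS17] G. Greco, F. Scarcello. The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM Journal on Computing* 46, 2017.

[Lan26] M. Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

[OKA08] D. Olteanu, C. Koch, L. Antova. World-set decompositions: expressiveness and efficient algorithms. *Theoretical Computer Science* 403, 2008.

[PS13] R. Pichler, S. Skritek. Tractable counting of the answers to conjunctive queries. *Journal of Computer and System Sciences* 79, 2013.
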